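# Worst-Case Risk of Two-Stage Regularization with Convex Penalties in the Normal Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage regularization (2REG) combines a prior with the sampling distribution of an estimator, in place of the score function that produced it. We study it for ordinary least squares (OLS) with $p$ covariates, normal noise and known OLS covariance $C$, with coefficients drawn from the prior that the penalty encodes. In this setting 2REG ridge is optimal, and we determine how far that guarantee extends. For the $\ell_q$ penalty, $1\le q\le2$, given the eigenvalues of $X^TXC$, the worst-case prediction risk per coefficient is their power mean of order $2/q$, up to constants depending on $q$. For OLS it is their arithmetic mean. We also construct time series regressions, with orthogonal covariates of unequal scale, in which every tuning of 2REG loses to standard penalized least squares by a factor of order $p^{2/q-1}$. We prove that no larger order is possible. The factor is $p$ for the lasso. For the nonnegative lasso it is $p^2$, the largest order for any log-concave prior.

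## 1 Introduction

When a score function misdescribes the noise, adding a penalty to it weighs the prior against the wrong measure of uncertainty. Buchweitz, Ahal, Papish and Adini [2] propose to regularize the unpenalized estimator $\hat\beta$ according to its actual covariance $C$. With a penalty $f$, their normal 2REG estimator is
$$\tilde\beta_\lambda=\arg\min_x\big\{\tfrac12(x-\hat\beta)^TC^{-1}(x-\hat\beta)+\lambda f(x)\big\}.\tag{1}$$
They show that correctly specified 2REG is the posterior mode given $\hat\beta$. They argue that standard ridge and lasso ignore the variance patterns of time series, and find in simulations that tuned 2REG ridge beats tuned standard ridge. Related constructions are the least squares approximation of Wang and Leng [12] and the sandwich posterior of Müller [6].

For ridge the mode is the posterior mean, so with the right prior and covariance 2REG beats both OLS and standard ridge. We ask how much of this holds for other convex penalties. We grant the method normal noise, the true covariance and the true prior, and average the prediction error over that prior. The worst cases over designs and noise covariances have the following orders in the number $p$ of covariates.

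| penalty | 2REG at the prior's $\lambda$, relative to OLS | 2REG relative to standard regularization, both optimally tuned |
|---|---|---|
| ridge | $1$ | $1$ |
| bridge, fixed $1<q<2$ | $p^{1-q/2}$ | $p^{2/q-1}$ |
| lasso | $\sqrt p$ | $p$ |
| nonnegative lasso | $p$ | $p^2$ |

No log-concave prior exceeds the last row. The comparison with OLS follows from a finer result, which gives the worst-case risk for every spectrum of $X^TXC$. None of this contradicts a proposition of [2]. It shows that their case for 2REG cannot be strengthened to a general risk guarantee.

The closest lower bound that we know is due to Pathak and Ma [8]. For certain ill-conditioned designs and sparse coefficient vectors, they show that the lasso loses polynomially to soft-thresholded OLS under any tuning (see also [14]). Their coefficients are chosen against the estimator, whereas ours are drawn from its own prior. For random coefficients and Gaussian designs in proportional dimensions, Gribonval, Cevher and Davies [5] show that sparse reconstruction of Laplace vectors can lose to least squares, and Celentano and Montanari [3] establish gaps between convex penalization and the Bayes risk. In the other direction, known inequalities for modes [1, 9] give the upper bounds in the last row of the table. To our knowledge, the lower bounds in the last three rows and the upper bounds in the middle two are new.

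Section 2 sets up the time series model. Section 3 states the results and proves the bounds that hold for all log-concave priors. Section 4 constructs the covariances behind the lower bounds. The upper bounds for lasso and bridge penalties are proved in the appendices.

## 2 Time Series Problem

Let $y=X\beta+\varepsilon$, where $X$ is a fixed $n\times p$ matrix of rank $p$ and $\varepsilon$ is a centered normal vector independent of the random $\beta$. Write $Q=X^TX$. The OLS estimator is
$$\hat\beta=\beta+e,\qquad e\sim\mathcal N(0,C),$$
and we assume that $C$ is known and positive definite. The normal 2REG estimator is then correctly specified in the sense of [2]. With $\|x\|_Q^2=x^TQx$, the risk of an estimator $\delta$ is
$$R(\delta)=\mathbb E\|X(\delta-\beta)\|^2=\mathbb E\|\delta-\beta\|_Q^2,$$
averaged over $\beta$ and $\varepsilon$. Let $R^*$ be the least risk of any function of $\hat\beta$.

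Borrowing a term from survey sampling [10], we call the eigenvalues $a_1,\dots,a_p>0$ of $QC$ the *design effects*. They are all equal under white noise. Autocorrelation and random effects inflate some of them, as in propositions 2 and 3 of [2]. Denote their power means by
$$\langle a\rangle_r=\Big(\frac1p\sum_{j}a_j^r\Big)^{1/r},\qquad\langle a\rangle_\infty=\max_ja_j .$$
Then $R(\hat\beta)=p\langle a\rangle_1$.

The multivariate form of the autoregressive random effect model of [2] produces every pair $(Q,C)$.

**Lemma 1.** *Let $X$ have rank $p$ and rows $X_i$, and let $C\succ0$. There are $\sigma>0$, $0<\tau<1$ and $V\succ0$ with the following property. If $\varepsilon_i=\sigma\zeta_i+X_ib_i$, where $\zeta$ is standard normal and $(b_i)$ is an independent centered normal process with $\operatorname{Cov}(b_i,b_j)=\tau^{|i-j|}V$, then $\operatorname{Cov}(e)=C$.*

*Proof.* We need $QCQ=\operatorname{Cov}(X^T\varepsilon)=\sigma^2Q+L_\tau(V)$, where
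$$L_\tau(V)=\sum_{i,j}\tau^{|i-j|}X_i^TX_iVX_j^TX_j .$$
The linear map $L_1(V)=QVQ$ is invertible on symmetric matrices, hence so is $L_\tau$ for $\tau$ near $1$. As $\tau\to1$ the solution $V$ tends to $C-\sigma^2Q^{-1}$, which is positive definite for small $\sigma$. ∎

We may therefore describe an example by giving $Q$ and $C$ alone.

## 3 2REG Regularization Beyond Ridge

Throughout, $f:\mathbb R^p\to(-\infty,\infty]$ is convex and lower semicontinuous, and $\beta$ has density proportional to $e^{-f}$. Thus $\tilde\beta_1$ in (1) is the posterior mode. Standard regularization is
$$\beta^{\rm std}_\lambda=\arg\min_x\big\{\tfrac12\|y-Xx\|^2+\lambda f(x)\big\}=\arg\min_x\big\{\tfrac12\|x-\hat\beta\|_Q^2+\lambda f(x)\big\}.$$
Our examples have $f(x)=\sum_i\varphi(x_i)$. The *bridge penalty* is $\varphi(x)=|x|^q/q$ with $1\le q\le2$, and includes lasso and ridge. The *nonnegative lasso* is $\varphi(x)=x$ for $x\ge0$ and $\infty$ otherwise. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\varphi$.

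**Comparison with OLS.** For $a\in(0,\infty)^p$, let $W(a)$ be the supremum of $R(\tilde\beta_1)$ over all pairs $(Q,C)$ with design effects $a$.

**Theorem 2.** *For every $p\ge1$ and every $a\in(0,\infty)^p$,*
$$W(a)\asymp p\langle a\rangle_{2/q}\ \text{ for the bridge penalty},\qquad W(a)\asymp p\langle a\rangle_\infty\ \text{ for the nonnegative lasso}.$$

In the worst case, ridge pays for the average design effect, the lasso for the root mean square, and the nonnegative lasso for the largest. Uneven design effects are the motivation for 2REG, and they are also what allows it to lose to OLS.

**Corollary 3.** *Let $K\ge1$. Over all $(Q,C)$ with $\max_ja_j\le K\min_ja_j$, the supremum of $R(\tilde\beta_1)/R(\hat\beta)$ has order $\min(K,p)^{1-q/2}$ for the bridge penalty and $\min(K,p)$ for the nonnegative lasso.*

*Proof.* Put $k=\min(K,p)$. For $1\le r\le\infty$,
$$\langle a\rangle_r/\langle a\rangle_1\le(\langle a\rangle_\infty/\langle a\rangle_1)^{1-1/r}\le k^{1-1/r}.$$
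If $\lceil p/k\rceil$ of the $a_j$ equal $k$ and the rest equal $1$, then $\langle a\rangle_1\le3$ and $\langle a\rangle_r\ge k^{1-1/r}$. Apply theorem 2. ∎

**Comparison with standard regularization.** The simulations of [2] give each method its best $\lambda$. The next lower bound holds even if 2REG chooses $\lambda$ after seeing $\beta$.

**Theorem 4.** *Let $p\ge3$. Put $g_p=p^{2/q-1}$ for the bridge penalty and $g_p=p^2$ for the nonnegative lasso.*

1. *There are a diagonal $Q\succ0$, a covariance $C\succ0$ and a fixed $\lambda_0>0$ such that*
$$\mathbb E\inf_{\lambda>0}\|\tilde\beta_\lambda-\beta\|_Q^2\ \gtrsim\ g_p\,R(\beta^{\rm std}_{\lambda_0}).$$
2. *For all $Q,C\succ0$ we have $R(\tilde\beta_1)\lesssim g_pR^*$.*

Since $R^*\le R(\beta^{\rm std}_\lambda)$, the two parts match. The lower bounds of theorems 2 and 4 are proved in section 4. Their upper bounds are proved in appendices A and B for the bridge penalty, and in proposition 5 for the nonnegative lasso.

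Our examples use ill-conditioned matrices. Rescaling coordinates turns the example of theorem 4 into one with $Q=I$, unequal prior scales and the matching weighted penalty. We do not determine the worst case when $Q=I$ and the prior scales are also equal.

**General log-concave priors.** The first two parts of the next proposition are known in substance; see [9] and [1], respectively. The third shows that standard regularization does not suffer the failure in corollary 3.

**Proposition 5.** *For every log-concave prior and all $Q,C\succ0$:*

1. *$\mathbb E\|\tilde\beta_1-\beta\|_{C^{-1}}^2\le p$, and hence $R(\tilde\beta_1)\le p\langle a\rangle_\infty$.*
2. *$R(\tilde\beta_1)\le(p+1)^2R^*$.*
3. *$R(\beta^{\rm std}_\lambda)\le6R(\hat\beta)$ for $\lambda=\langle a\rangle_1$.*

*Proof.* Write $C^{-1/2}(\beta-\tilde\beta_1)=r\omega$ with $r\ge0$ and $\|\omega\|=1$. In these coordinates the negative log-posterior is $r^2/2$ plus a convex function minimized at the origin. Given $\hat\beta$ and $\omega$, the density of $r$ is therefore $r^{p-1}e^{-r^2/2}$ times a nonincreasing function. So $r^2$ is stochastically smaller than $\chi_p^2$. Together with $Q\preceq\langle a\rangle_\infty C^{-1}$, this proves part 1.

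The same density is a mixture, over $t$, of densities proportional to $r^{p-1}$ on $[0,t]$. These have first and second moments $pt/(p+1)$ and $pt^2/(p+2)$. Any $Y=v^T(\beta-\tilde\beta_1)$ is $r$ times a function of $\omega$, so the Cauchy–Schwarz inequality in $(t,\omega)$ gives
$$\mathbb E[Y|\hat\beta]^2\le\frac{p(p+2)}{(p+1)^2}\,\mathbb E[Y^2|\hat\beta].$$
Equivalently, $\mathbb E[Y^2|\hat\beta]\le(p+1)^2\operatorname{Var}(v^T\beta|\hat\beta)$. Summing over the rows $v^T$ of $X$ and averaging proves part 2.

For part 3, let $x^\circ$ be the standard estimator computed from $\beta+e^\circ$, with an independent $e^\circ\sim\mathcal N(0,\lambda Q^{-1})$. It is a posterior mode, so $\mathbb E\|x^\circ-\beta\|_Q^2\le\lambda p$ by part 1. Proximal maps are nonexpansive, so
$$\mathbb E\|\beta^{\rm std}_\lambda-x^\circ\|_Q^2\le\mathbb E\|e-e^\circ\|_Q^2=2\lambda p .$$
The triangle inequality gives $R(\beta^{\rm std}_\lambda)\le(1+\sqrt2)^2\lambda p\le6R(\hat\beta)$. ∎

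The normalization in section 4 of [2] replaces $C$ by $C/\langle a\rangle_1$. In that convention, corollary 3 and part 3 above concern the two methods at the same penalty parameter.

## 4 Worst-Case Covariance

One construction drives all the lower bounds. A linear combination of many coefficients is measured accurately, while the individual coefficients are not. Under the prior their sum is typically large. The mode is penalized for reproducing this sum, and moves it onto one coordinate where it costs less.

**The basic block.** Index the coordinates by $0,\dots,m$, with $m\ge1$ and unit vectors $u_i$. For the bridge penalty put $N=\sqrt m$ and $T=m^{1/q-1/2}$. For the nonnegative lasso put $N=T=m$, and read $q=1$ in the formulas for this block. Set
$$d=\frac N{2m},\qquad b=\frac{4N}T,\qquad\ell=(b,1,\dots,1)^T .$$
In both cases $T\ge1$, $d\le1$ and $bd^{q-1}=2^{3-q}T^{q-1}\ge2T^{q-1}$. Define
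$$C^{-1}=c^{-1}u_0u_0^T+\Lambda\,\ell\ell^T+\eta\sum_{i=2}^mu_iu_i^T.\tag{2}$$
Thus $e_0,\ \ell^Te,\ e_2,\dots,e_m$ are independent, with variances $c,\ 1/\Lambda,\ 1/\eta,\dots,1/\eta$.

**Lemma 6.** *There is $\kappa>0$, depending only on $\varphi$, with the following property. For all $m\ge1$ and $c\ge1$ there is $\eta>0$ such that, for every $\Lambda>0$, with probability at least $\kappa$,*
$$(\tilde\beta_\lambda)_0-\beta_0\ \ge\ \min\{T/8,\ \sqrt c+\lambda cT^{q-1}\}\qquad\text{for all }0<\lambda\le\Lambda .$$

*Proof.* Consider the event
$$\beta_0\le\tfrac12,\qquad\sum_{i=1}^m\beta_i\ge N+1,\qquad e_0\ge2\sqrt c,\qquad\ell^Te\ge0,\qquad cb\eta|\hat\beta_i|\le1\ \text{ for all }i\ge2 .$$
The first four conditions are independent. The second has positive probability for every $m$, with a positive limit by the central limit theorem. So the four hold together with probability at least some $2\kappa>0$ depending only on $\varphi$. For $i\ge2$ we have $\mathbb E(\eta\hat\beta_i)^2=\eta^2\mathbb E\beta_i^2+\eta$. Hence the fifth condition fails with probability at most $\kappa$ for a small $\eta$ that does not depend on $\Lambda$.

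Work on this event, and write $x=\tilde\beta_\lambda$ and $\mu=\Lambda\ell^T(\hat\beta-x)$. The optimality conditions give subgradients $s_i\in\partial\varphi(x_i)$ with
$$x_0=\hat\beta_0+c(b\mu-\lambda s_0),\qquad\mu=\lambda s_1,\qquad\mu=\lambda s_i+\eta(x_i-\hat\beta_i)\quad(i\ge2).$$
For any $t>0$, we have $s_i\le t^{q-1}$ if $x_i\le t$, and $s_i\ge t^{q-1}$ if $x_i>t$. There are three cases.

*Case 1: $x_0>T$.* Then $x_0-\beta_0\ge T/2$.

*Case 2: $x_i\le d$ for all $i\ge1$.* Then $\mu=\lambda s_1\le\Lambda$, so $\ell^Tx\ge\ell^T\hat\beta-1\ge b\beta_0+N$. It follows that $x_0-\beta_0\ge(N-md)/b=T/8$.

*Case 3: $x_0\le T$ and $x_i>d$ for some $i\ge1$.* The condition for this $i$ gives
$$cb\mu\ge\lambda cbd^{q-1}-1\ge2\lambda cT^{q-1}-1 .$$
Since $s_0\le T^{q-1}$, we get $x_0-\beta_0\ge2\sqrt c-1+\lambda cT^{q-1}\ge\sqrt c+\lambda cT^{q-1}$. ∎

**Prescribed design effects.** We attach a separate block to each large design effect, with size adapted to it.

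*Proof of the lower bounds in theorem 2.* First take $C=tI$ and $Q=\operatorname{diag}(a)/t$, and write $e=\sqrt t\,z$. Then $\tilde\beta_1-\beta=\sqrt t\,z-ts$ with $s\in\partial f(\tilde\beta_1)$, and $s\to\nabla f(\beta)$ almost surely as $t\to0$. Fatou's lemma gives
$$W(a)\ge\sum_ja_j.\tag{3}$$

Next take a set $J\subseteq\{1,\dots,p\}$ and integers $m_j\ge1$ with $\sum_{j\in J}(m_j+1)\le p$. Let $T_j$ be the value of $T$ for $m=m_j$. Let $C$ be block diagonal, with one block (2) for each $j\in J$, using $m=m_j$, $c=T_j^{2-q}$ and $\Lambda=1$. Put the identity on the remaining coordinates. The estimator (1) splits over the blocks. By lemma 6, in block $j$,
$$\mathbb E\big((\tilde\beta_1)_0-\beta_0\big)^2/c\ \ge\ \kappa T_j^q/64 .$$

By (2), $C^{-1}=\Phi^T\Phi$ for an invertible $\Phi$ whose rows include the vector $c^{-1/2}u_0^T$ of each block. Order the rows so that this vector of block $j$ is row $j$, and set $Q=\Phi^T\operatorname{diag}(a)\Phi$. Then $QC$ is similar to $\operatorname{diag}(a)$, and
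$$W(a)\gtrsim\sum_{j\in J}a_jT_j^q.\tag{4}$$

For the nonnegative lasso and $p\ge2$, attach a single block with $m=p-1$ to the largest $a_j$. Then (4) is the claim. For $p=1$ use (3).

For the bridge penalty put $w_j=\frac12(a_j/\langle a\rangle_{2/q})^{2/q}$, so that $\sum_jw_j=p/2$. Take $J=\{j:w_j\ge1\}$ and $m_j=\lfloor w_j\rfloor$. The blocks fit because $m_j+1\le2w_j$. For $j\in J$,
$$a_jT_j^q=a_jm_j^{1-q/2}\ge\langle a\rangle_{2/q}(2w_j)^{q/2}(w_j/2)^{1-q/2}\ge\langle a\rangle_{2/q}\,w_j .$$
For $j\notin J$ we have $a_j=\langle a\rangle_{2/q}(2w_j)^{q/2}\ge\langle a\rangle_{2/q}w_j$. Adding (3) and (4) yields $W(a)\gtrsim p\langle a\rangle_{2/q}$. ∎

**The whole regularization path.** As is usual in lower bounds that allow any tuning [8, 14], different coordinates handle different ranges of $\lambda$. The block rules out $\lambda\le\Lambda$, and one accurately measured coordinate rules out the rest.

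*Proof of theorem 4, part 1.* Let $\pi_t(z)$ minimize $\frac12(x-z)^2+t\varphi(x)$ over $x\in\mathbb R$. It lies between $0$ and $z$, tends to $0$ as $t\to\infty$, and is $1$-Lipschitz in $z$. Also
$$\mathbb E\varphi'(\beta_i)^2\le1.\tag{5}$$
This is immediate for the nonnegative lasso. For the bridge penalty it follows from $\mathbb E|\beta_i|^q=1$ and $2q-2\le q$.

Take a block with $m=p-2$, $c=T^2$ and $\eta$ from lemma 6. The law of $(\beta_0,\hat\beta_0)$ does not depend on $\Lambda$. By dominated convergence we can choose $\lambda_0$ with
$$\mathbb E(\pi_{\lambda_0}(\hat\beta_0)-\beta_0)^2\le\mathbb E\beta_0^2+1 .$$
Put $w=\max(T^2,\lambda_0^2)$ and $\Lambda=2w$. Add a last coordinate, indexed by $*$, with independent noise of variance $1/w$. Let $Q$ be diagonal, with
$$Q_{00}=1,\qquad Q_{**}=w,\qquad Q_{ii}=\frac1{m(\mathbb E\beta_i^2+C_{ii})}\quad(1\le i\le m).$$

The coordinates of $\beta^{\rm std}_{\lambda_0}$ are $\pi_{\lambda_0/Q_{ii}}(\hat\beta_i)$. Each has error at most $\max(|\beta_i|,|e_i|)$, so coordinates $1,\dots,m$ contribute at most $1$ to the risk. Since $\beta_*=\pi_t(\beta_*+t\varphi'(\beta_*))$, the last coordinate has error at most $|e_*|+\lambda_0|\varphi'(\beta_*)|/w$. By (5) it contributes at most $4$. Hence
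$$R(\beta^{\rm std}_{\lambda_0})\le\mathbb E\beta_0^2+6\lesssim1 .$$

On the event of lemma 6, 2REG has loss at least $T^2/64$ for all $\lambda\le2w$. Consider also the independent event $\{2\le\beta_*\le3,\ e_*\le0\}$, whose probability is a positive constant. On it, $(\tilde\beta_\lambda)_*=\pi_{\lambda/w}(\hat\beta_*)\le1$ for all $\lambda>2w$, because a value above $1$ would force $\hat\beta_*>1+\lambda/w>3$. The loss is then at least $w\ge T^2$. So with probability bounded below, the loss is at least $T^2/64\gtrsim g_p$ for every $\lambda>0$. ∎

## Appendix A. Upper Bound Relative to OLS

For $q=2$, $\tilde\beta_1$ is the posterior mean and both upper bounds are immediate. In both appendices we therefore take the bridge penalty with $1\le q<2$, and write $\tilde\beta=\tilde\beta_1$. Define
$$M(z)=\min_x\big\{f(x)+\tfrac12\|z-x\|_{C^{-1}}^2\big\},$$
with minimizer $x(z)$, and let $s(z)=C^{-1}(z-x(z))\in\partial f(x(z))$. We use standard facts about this Moreau envelope. The function $M$ is convex with gradient $s$, and the maps $x$ and $s$ are odd and Lipschitz. Almost everywhere, the Jacobian $H=\nabla s$ is symmetric with $0\preceq H\preceq C^{-1}$. Omitted arguments are understood to be $\hat\beta$.

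The density proportional to $e^{-|x|^q/q}$ is a scale mixture of centered normal densities [13]. So $\beta|D\sim\mathcal N(0,D)$, where $D$ is diagonal with independent, identically distributed positive entries $D_i$. These have finite moments of all orders because $\beta_i$ does. Given $D$, we have $\hat\beta\sim\mathcal N(0,\Sigma)$ with $\Sigma=C+D$.

To study functions of $\hat\beta$, realize it as $\Sigma^{1/2}B_1$, where $B$ is a standard Brownian motion independent of $D$. Let $\mathbb E_t$ denote expectation given $D$ and $B$ up to time $t$. For an odd Lipschitz map $G$, which may depend on $D$, the Clark–Ocone formula [7] reads
$$G(\hat\beta)=\int_0^1\mathbb E_t[\nabla G]\,\Sigma^{1/2}\,dB_t.\tag{6}$$
Put
$$H_t=\mathbb E_tH,\qquad\Gamma_t=\Sigma^{1/2}H_t\Sigma^{1/2},\qquad\theta=\frac2{2-q}.$$
The exponent $\theta$ is conjugate to $2/q$. Let $\gamma_1(t)\ge\dots\ge\gamma_p(t)\ge0$ be the eigenvalues of $\Gamma_t$. Controlling the spectrum of such a matrix process is in the spirit of stochastic localization [4].

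**Lemma 7.** *$\mathbb E\int_0^1\operatorname{tr}\Gamma_t^\theta\,dt\lesssim p$.*

*Proof.* Let $q=1$, so that $\theta=2$. Since $\|s(z)\|_\infty\le1$ and $M(z)=\|x(z)\|_1+\frac12s(z)^TCs(z)$,
$$s(z)^T\Sigma s(z)\le2M(z)+\operatorname{tr}D\qquad\text{for all }z.\tag{7}$$
Using $\beta$ as a candidate in the definition of $M$ gives $\mathbb EM(\hat\beta)\le3p/2$, while $\mathbb E\operatorname{tr}D=2p$. By (6) and the Itô isometry,
$$\mathbb E\int_0^1\operatorname{tr}\Gamma_t^2\,dt=\mathbb E\,s^T\Sigma s\le5p .$$

For $1<q<2$ we truncate as in the proof of the Marcinkiewicz interpolation theorem. Put $\alpha=(2-q)/(q-1)$, so that $\alpha(\theta-2)=2$. We have $z=Cs+x$, where $x_i=\operatorname{sign}(s_i)|s_i|^{1+\alpha}$. Hence $z\mapsto s(z)$ is a $C^1$ diffeomorphism, and
$$H=(C+\Psi)^{-1},\qquad\Psi=\frac{\operatorname{diag}(|s_i|^\alpha)}{q-1}=\frac{\operatorname{diag}(|x_i|^{2-q})}{q-1}.\tag{8}$$

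Fix a level $\nu\ge2$ and define $d_i>0$ by $d_i^\alpha=16(q-1)D_i/\nu$. Let $\chi_i$ be the odd continuous function with slope $1$ on $[0,d_i]$, slope $-1$ on $[d_i,2d_i]$ and value $0$ beyond. Set $G=(\chi_i(s_i))_{i\le p}$.

Almost everywhere $\nabla G=(I-U)H$, where $U$ is diagonal, $0\le U_{ii}\le2$, and $U_{ii}=0$ unless $|s_i|\ge d_i$. Consequently $UDU\preceq(\nu/4)\Psi$. With $J_t=\mathbb E_t\nabla G$ we have $H_t=J_t+\mathbb E_t[UH]$. Jensen's inequality and (8) give
$$H_t\Sigma H_t\ \preceq\ \mathbb E_t[HCH]+2\,\mathbb E_t[HUDUH]+2J_t^TDJ_t\ \preceq\ \frac\nu2H_t+2J_t^TDJ_t .$$
Multiply on both sides by $\Sigma^{1/2}$, and take the trace over the eigenvectors of $\Gamma_t$ with eigenvalue at least $\nu$. This yields
$$\sum_j\gamma_j(t)^2\,\mathbf 1\{\gamma_j(t)\ge\nu\}\le4\operatorname{tr}(DJ_t\Sigma J_t^T).$$
By (6), the expected integral of the right side is $4\mathbb E\,G^TDG$. Also $|G_i|\le|s_i|\mathbf 1\{|s_i|\le2d_i\}$. With $L=2^{\alpha+4}(q-1)$ we obtain
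$$\mathbb E\int_0^1\sum_j\gamma_j^2\,\mathbf 1\{\gamma_j\ge\nu\}\,dt\ \le\ 4\sum_i\mathbb E\big[D_is_i^2\,\mathbf 1\{\nu|s_i|^\alpha\le LD_i\}\big].$$
Multiply by $(\theta-2)\nu^{\theta-3}$ and integrate over $\nu\ge2$. The powers of $s_i$ cancel, since $\alpha(\theta-2)=2$, leaving
$$\mathbb E\int_0^1\sum_j\gamma_j^2\big(\gamma_j^{\theta-2}-2^{\theta-2}\big)_+\,dt\ \le\ 4pL^{\theta-2}\,\mathbb ED_1^{\theta-1}.$$
A summand with $\gamma_j\ge4$ is at least $(1-2^{2-\theta})\gamma_j^\theta$. The other eigenvalues contribute at most $4^\theta p$ to $\operatorname{tr}\Gamma_t^\theta$. ∎

*Proof of the upper bound in theorem 2.* Let $\|\cdot\|_{S_r}$ be the Schatten norm. Allow any $Q\succeq0$, and put $A=C^{1/2}QC^{1/2}$ and $F_t=C^{1/2}H_t\Sigma^{1/2}$. Since $0\preceq H_t\preceq C^{-1}$, we have $H_tCH_t\preceq H_t$, and so $F_t^TF_t\preceq\Gamma_t$. Apply (6) to $\hat\beta-\tilde\beta=Cs$, and then use Hölder's inequality and lemma 7:
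$$\mathbb E\|\hat\beta-\tilde\beta\|_Q^2=\mathbb E\int_0^1\operatorname{tr}(AF_tF_t^T)\,dt\le\|A\|_{S_{2/q}}\,\mathbb E\int_0^1\|\Gamma_t\|_{S_\theta}\,dt\lesssim p^{1-q/2}\|A\|_{S_{2/q}} .$$
The OLS risk $\operatorname{tr}A$ satisfies the same bound. Therefore
$$\mathbb E\|\tilde\beta-\beta\|_Q^2\lesssim p^{1-q/2}\|C^{1/2}QC^{1/2}\|_{S_{2/q}}=p\langle a\rangle_{2/q}.\tag{9}$$
This is the claim. ∎

## Appendix B. Upper Bound Relative to the Bayes Risk

Inequality (9) controls directions in which the noise is small. The other directions need a bound that does not involve $C$.

**Lemma 8.** *For every $C\succ0$ and $v\in\mathbb R^p$, we have $\mathbb E(v^T\tilde\beta)^2\lesssim p^{2/q-1}\|v\|^2$.*

*Proof for $1<q<2$.* Let $S=\sup_{\|v\|=1}\mathbb E(v^T\tilde\beta)^2$, which is finite because $x$ is Lipschitz. By (8), $\nabla x=I-CH=\Psi H$ and $H\Psi H\preceq H$. The conditional Cauchy–Schwarz inequality gives
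$$\big\|\Sigma^{1/2}\mathbb E_t[H\Psi v]\big\|^2\le\gamma_1(t)\,\mathbb E_t[v^T\Psi v].$$
For a unit vector $v$, formula (6), Hölder's inequality and lemma 7 then imply
$$\mathbb E(v^T\tilde\beta)^2\lesssim p^{1-q/2}\max_i\|\Psi_{ii}\|_{L^{2/q}} .$$
Since $2/q\le2/(2-q)$, equation (8) gives $\|\Psi_{ii}\|_{L^{2/q}}\lesssim(\mathbb E\,x_i(\hat\beta)^2)^{1-q/2}\le S^{1-q/2}$. Thus $S\lesssim(pS)^{1-q/2}$, that is, $S\lesssim p^{2/q-1}$. ∎

The lasso has no curvature to exploit, and we use a coupling instead.

*Proof for $q=1$.* Order the coordinates so that $|v_1|\ge\dots\ge|v_p|$, and put $v_{p+1}=0$. Let $V_r$ be the span of the first $r$ coordinate vectors, and define
$$M_r(z)=\min_{u\in V_r}M(z-u),\qquad\Delta_r=M(\hat\beta)-M_r(\hat\beta),\qquad Z=\sum_{r=1}^p(|v_r|-|v_{r+1}|)\Delta_r .$$
The minimum is attained because $M$ is coercive. Let $u$ be the projection of $\tilde\beta$ on $V_r$, and use $\tilde\beta-u$ as a candidate in $M(\hat\beta-u)$. This shows $\Delta_r\ge\sum_{j\le r}|x_j(\hat\beta)|$. Summation by parts gives $|v^T\tilde\beta|\le Z$.

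Fix $D$. Until the last step, all expectations are conditional on it. Put $\rho^2=2\mathbb EM(\hat\beta)+\operatorname{tr}D$ and $\bar\gamma_j=\mathbb E\int_0^1\gamma_j(t)\,dt$. By Jensen's inequality, (6) and (7),
$$\sum_j\bar\gamma_j^2\le\mathbb E\,s^T\Sigma s\le\rho^2 .$$

*The mean of $Z$.* Fix $r$. Let $P_t$ be the orthogonal projection onto $\Sigma^{1/2}H_tV_r$. It is a Borel function of $H_t$ and has rank at most $r$. With an independent Brownian motion $B^\circ$, define
$$dB'_t=(I-P_t)\,dB_t+P_t\,dB^\circ_t,\qquad B'_0=0,\qquad\hat\beta'=\Sigma^{1/2}B'_1 .$$
By Lévy's characterization $B'$ is a Brownian motion, so $\hat\beta'$ has the law of $\hat\beta$.

For $u\in V_r$, formula (6) gives $u^Ts=\int_0^1(\Sigma^{1/2}H_tu)^TdB_t$. This martingale has zero covariation with $B'$. Every centered square-integrable function of $B'_1$ is a stochastic integral against $B'$, and is therefore uncorrelated with $u^Ts$. Hence $\bar s=\mathbb E[s|\hat\beta']$ is orthogonal to $V_r$. Also $\|\bar s\|_\infty\le1$.

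By convex duality,
$$M(z)=\max_{\|\xi\|_\infty\le1}\big\{\xi^Tz-\tfrac12\xi^TC\xi\big\},$$
with the maximum at $s(z)$. Taking $\xi=\bar s$ shows that $M_r(\hat\beta')\ge\bar s^T\hat\beta'-\frac12\bar s^TC\bar s$. By Jensen's inequality,
$$\mathbb EM_r(\hat\beta')\ge\mathbb E\big[s^T\hat\beta'-\tfrac12s^TCs\big]=\mathbb EM(\hat\beta)-\mathbb E\,s^T(\hat\beta-\hat\beta').$$
Now $\Sigma^{1/2}s=\int_0^1\Gamma_t\,dB_t$ and $B_1-B'_1=\int_0^1P_t\,(dB_t-dB_t^\circ)$. It follows that
$$\mathbb E\Delta_r\le\mathbb E\int_0^1\operatorname{tr}(\Gamma_tP_t)\,dt\le\bar\gamma_1+\dots+\bar\gamma_r .$$
Summing by parts, $0\le\mathbb EZ\le\sum_j|v_j|\bar\gamma_j\le\rho\|v\|$.

*The variance of $Z$.* The function $M_r$ is convex. If $u$ attains the minimum at $z$, then $M_r\le M(\cdot-u)$ with equality at $z$, so $\nabla M_r(z)=s(z-u)$. By (7) and $M(z-u)\le M(z)$,
$$\nabla M_r(z)^T\Sigma\,\nabla M_r(z)\le2M(z)+\operatorname{tr}D .$$
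The Gaussian Poincaré inequality gives $\operatorname{Var}M_r(\hat\beta)\le\rho^2$, and likewise for $M$. So $Z$ has standard deviation at most $2\rho|v_1|$.

Together these bounds give $\mathbb EZ^2\le5\rho^2\|v\|^2$. The mean of $\rho^2$ over $D$ is at most $5p$, so unconditionally $\mathbb E(v^T\tilde\beta)^2\le25p\|v\|^2$. ∎

*Proof of theorem 4, part 2.* Write $h=\tilde\beta-\beta$. Inequality (9) with a rank-one $Q$, and lemma 8, give for all vectors $v',v''$
$$\mathbb E(v'^Th)^2\lesssim p^{1-q/2}\,v'^TCv',\qquad\mathbb E(v''^Th)^2\lesssim p^{2/q-1}\|v''\|^2 .$$
Split any $v$ as $v'+v''$, with $v'=(I+C)^{-1}v$ and $v''=Cv'$. Since $1-q/2\le2/q-1$,
$$\mathbb E(v^Th)^2\lesssim p^{2/q-1}\,v'^T(C+C^2)v'=p^{2/q-1}\,v^T(C^{-1}+I)^{-1}v .$$
Summing over the rows $v^T$ of $X$ gives $R(\tilde\beta)\lesssim p^{2/q-1}\operatorname{tr}\big(Q(C^{-1}+I)^{-1}\big)$.

The van Trees inequality [11] states that every estimator $\delta(\hat\beta)$ satisfies $\mathbb E(\delta-\beta)(\delta-\beta)^T\succeq(C^{-1}+\mathcal I)^{-1}$, where $\mathcal I=\mathbb E\,\nabla f(\beta)\nabla f(\beta)^T$ is the Fisher information of the prior. By (5) and symmetry, $\mathcal I\preceq I$. Hence
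$$R^*\ge\operatorname{tr}\big(Q(C^{-1}+I)^{-1}\big),\tag{10}$$
which completes the proof. ∎

Inequality (10) also points to a remedy. Under the Laplace prior, 2REG *ridge* with $\lambda=1/2$ has risk $\operatorname{tr}\big(Q(C^{-1}+I/2)^{-1}\big)\le2R^*$ for all $Q$ and $C$. It thus stays within a factor of two of the optimum in the very examples where 2REG with the prior's own penalty loses a factor of order $p$.

## References

[1] S. Basu and A. DasGupta. The mean, median, and mode of unimodal distributions: a characterization. *Theory Probab. Appl.* 41, 1997.

[2] E. Buchweitz, S. Ahal, O. Papish and G. Adini. Two-stage regularization of pseudo-likelihood estimators with application to time series. arXiv:2007.11306, 2020.

[3] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50, 2022.

[4] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

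[5] R. Gribonval, V. Cevher and M. E. Davies. Compressible distributions for high-dimensional statistics. *IEEE Trans. Inform. Theory* 58, 2012.

[6] U. K. Müller. Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. *Econometrica* 81, 2013.

[7] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. Springer, 2006.

[8] R. Pathak and C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382, 2024.

[9] M. Pereyra. Revisiting maximum-a-posteriori estimation in log-concave models. *SIAM J. Imaging Sci.* 12, 2019.

[10] J. N. K. Rao and A. J. Scott. The analysis of categorical data from complex sample surveys. *J. Amer. Statist. Assoc.* 76, 1981.

[11] H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[12] H. Wang and C. Leng. Unified LASSO estimation by least squares approximation. *J. Amer. Statist. Assoc.* 102, 2007.

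[13] M. West. On scale mixtures of normal distributions. *Biometrika* 74, 1987.

[14] Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11, 2017.
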